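\documentclass[11pt,twoside]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\par\nopagebreak}

\begin{document}

\title[Forward and backward PCA for trees]{The Exact Gap Between Forward and Backward Principal Component Analysis for Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alfaro, Ayd{\i}n, Bullitt, Ladha and Valencia proved that the forward and backward principal components of a set of rooted labeled trees are the same. Their theorem measures fit by the sum of the distances from the data to a subspace. We extend it, with best possible constants, to the sum of any increasing convex function of these distances.

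For each such loss we give two numbers $\kappa$ and $\beta$. In every dimension, the forward subspace is within a factor $\kappa$ of the global optimum, and the backward subspace is within a factor $\beta$. The ratio of the forward error to the backward error has supremum exactly $\kappa$ and infimum exactly $1/\beta$, already for binary trees. Both numbers equal $1$ for linear losses. For every other increasing loss, convex or not, the two methods can disagree.

For the least squares criterion of classical PCA, $\beta=3+2\sqrt2$ and $\kappa=\infty$. Thus backward PCA is always within a constant factor of the optimum, while forward PCA can be arbitrarily far from it.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Principal component analysis} (PCA) describes a data set by a nested family of subspaces, one in each dimension. The family can be built from either end. \emph{Forward PCA} starts from a point and repeatedly adds the most useful direction. \emph{Backward PCA} (BPCA), also called dimension reduction, starts from the whole space and repeatedly discards the least useful direction. In Euclidean space, with fit measured by squared distances, the two methods give the same family, and each member is the best subspace of its dimension.

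Outside Euclidean space the choice of method matters. Marron et al.\ (2010) and Damon and Marron (2014) argue that the backward method is the one that generalizes more naturally. It is then important to know how far apart the two methods can be, and how far each can be from the best subspace. We answer both questions for data that are trees.

PCA for populations of trees began with Wang and Marron (2007), who introduced \emph{tree-lines} as one-dimensional subspaces. Ayd{\i}n et al.\ (2009) gave a fast algorithm for the forward components of binary trees. Alfaro et al.\ (2012) passed to general rooted labeled trees and defined backward components. Their main theorem, called \emph{path independence}, says that the $k$-th forward and the $k$-th backward component agree for every $k$. Although motivated by least squares, that theorem concerns the sum of \emph{unsquared} distances, for which the error is a sum of fixed node weights.

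This additive case is well understood through work on phylogenetic diversity. Steel (2005) and Pardi and Goldman (2005) showed that greedy selection of leaves gives a subtree of maximum weight, and Moulton et al.\ (2007) showed that the optimal sets form a strong greedoid. Grinberg and Liber (2026) extend this structure to sums, over the edges, of concave functions of the number of selected leaves below the edge. All of these objectives are additive over the tree. Squaring the distance from a data tree couples different branches, so these results do not cover least squares. There are also guarantees for forward and reverse greedy algorithms on general set functions, in terms of curvature and related parameters (Il'ev (2001), Sviridenko et al.\ (2017), Karaca et al.\ (2021)). They give no uniform bound on the error ratio here. Tree-lines share nodes, so the marginal value of a tree-line can change by an arbitrary factor even in the additive case.

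In this paper the error $E$ of a subspace is the sum of $\varphi(\text{distance})$ over the data. Let $F_k$ and $B_k$ be the forward and backward subspaces of dimension $k$, and let $E_k^*$ be the least error in that dimension. Our main result, Theorem \ref{main}, states that for every convex loss $\varphi$,
\[
E(F_k)\le\kappa E_k^*,\qquad E(B_k)\le\beta E_k^*,\qquad
\frac1\beta\le\frac{E(F_k)}{E(B_k)}\le\kappa .
\]
The numbers $\kappa$ and $\beta$ are given by formulas involving only $\varphi$, and none of these bounds can be improved for any $\varphi$. Path independence is the case $\kappa=\beta=1$. An extension to other losses has to be quantitative, since we also show that exact agreement holds only for linear losses (Theorem \ref{rigid}). For $\varphi(m)=m^\alpha$ with $\alpha>1$ we obtain $\kappa=\infty$ and $\beta=(2^{1/\alpha}-1)^{-\alpha}$. This gives a precise sense in which the backward method is the safer one in tree space.

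The last constant is familiar from online load balancing, where it is the ratio of the greedy algorithm (Awerbuch et al.\ (1995), Caragiannis (2008)). We borrow the summation argument of that literature. Describing a worst case ratio by an extremal problem for the cost function is likewise standard for congestion games (Roughgarden (2015), Bil\`o and Vinci (2017)). Three further ingredients are needed for trees. The first is a choice of node weights that makes a forward run additive. The second is a charging lemma for overlapping tree-lines. The third is a family of data sets on which both algorithms, although free to take components in any order, are forced into a prescribed one.

Section \ref{forward} sets up tree space and treats the forward method. Section \ref{backward} treats the backward method. Section \ref{gap} compares the two and contains the main theorem. Section \ref{values} evaluates the constants for common losses. The proofs are collected in the Appendix.

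\section{Forward PCA Under a General Loss}\label{forward}

We use the tree space of Alfaro et al.\ (2012). All trees have a common root, and the label of a node determines its parent. A \textbf{tree} is therefore a finite set of nodes that contains the root and the parent of each of its other nodes. The \textbf{distance} between two trees is $d(t,t')=|t\setminus t'|+|t'\setminus t|$. A data set is a list $\TT=(t_1,\dots,t_N)$ of trees, with repetitions allowed. Its support tree is $Supp(\TT)=\bigcup_i t_i$, and its intersection tree is $Int(\TT)=\bigcap_i t_i$.

Fix a \textbf{starting tree} $l_0\subsetneq Supp(\TT)$ and put $V=Supp(\TT)\setminus l_0$. Let $\PP$ be the set of paths from the root to those leaves of $Supp(\TT)$ that lie in $V$, and let $n=|\PP|$. Adding the nodes of $p\setminus l_0$ to $l_0$ one at a time, away from the root, gives the maximal \textbf{tree-line} with path $p\in\PP$. For $S\subseteq\PP$ put
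\[
U(S)=l_0\cup\bigcup_{p\in S}p,\qquad R(S)=V\setminus U(S).
\]
We call the nodes of $U(S)$ \emph{covered}. The \textbf{subspace} spanned by $S$ consists of the trees $l$ with $l_0\subseteq l\subseteq U(S)$, and its dimension is $|S|$. Each such $l$ differs from $t_i$ on all of $l_0\setminus t_i$ and all of $t_i\cap R(S)$. The projection $P_S(t_i)=l_0\cup(t_i\cap U(S))$ differs from $t_i$ nowhere else. Hence the vector of distances from the data to the subspace is
\begin{equation}\label{res}
r(S)=c+a(R(S)),\quad\text{where } c_i=|l_0\setminus t_i| \text{ and } a_i(A)=|t_i\cap A|.
\end{equation}

\begin{Definition}
A {\bf loss} is a strictly increasing function $\varphi:\{0,1,2,\dots\}\to\mathbb R$ with $\varphi(0)=0$. Its slopes are $\sigma(m)=\varphi(m+1)-\varphi(m)$. It is {\bf convex} if $\sigma$ is nondecreasing and {\bf linear} if $\sigma$ is constant. For a vector $x$ of nonnegative integers put $\Phi(x)=\sum_i\varphi(x_i)$. The {\bf error} of $S$ and the {\bf optimal error} in dimension $k$ are
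\[
E(S)=\sum_{i=1}^N\varphi\big(d(t_i,P_S(t_i))\big)=\Phi(r(S)),\qquad E_k^*=\min_{|S|=k}E(S).
\]
\end{Definition}

Every leaf of the support tree belongs to a data tree, so $E_k^*>0$ for $k<n$.

\begin{Algorithm}{Forward algorithm.}
Start from $F_0=\emptyset$. For $k=1,\dots,n$, choose $p_k^f\in\PP\setminus F_{k-1}$ that minimizes $E(F_{k-1}\cup\{p_k^f\})$, and put $F_k=F_{k-1}\cup\{p_k^f\}$.
\end{Algorithm}

The tree-line with path $p_k^f$ is the $k$-th forward component. Ties may be broken arbitrarily unless we say otherwise. We call any resulting sequence $(F_k)$ a \textbf{forward chain} for $E$, and we use the same term when another function of $S$ takes the place of $E$.

\begin{Example}\label{toy}
Let $\varphi(m)=m^2$ and let $l_0$ be the root. The root has a child $b$ with two leaf children $u$ and $v$. It also carries a separate chain $Z$ of five nodes, ending in a leaf $z$. The data are ten copies of $l_0\cup\{b,u\}$ and one copy of $l_0\cup\{b,v\}\cup Z$. Naming paths by their leaves, the errors are as follows.
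\[
\begin{array}{|c|ccc|ccc|}
\hline
S&\{u\}&\{v\}&\{z\}&\{u,v\}&\{u,z\}&\{v,z\}\\ \hline
E(S)&36&35&44&25&1&10\\ \hline
\end{array}
\]
The forward components are $v,z,u$, in this order, and $E(F_2)=10E_2^*$.
\end{Example}

This cannot happen when the error is a sum of node weights. The next lemma is the rooted form of the theorem of Steel (2005) and Pardi and Goldman (2005). We write $w(A)=\sum_{v\in A}w(v)$.

\begin{Lemma}\label{additive}
Let $w:V\to[0,\infty)$ and let $(F_k)$ be a forward chain for $S\mapsto w(R(S))$. Then each $F_k$ minimizes $w(R(S))$ among the sets $S$ of size $k$.
\end{Lemma}

A convex loss can be reduced to this case by weights that depend on the run of the algorithm. Given a forward chain for $E$, list the nodes of $V$ in the order in which they become covered. The nodes covered in a single step are listed away from the root. Let $A_v$ consist of $v$ and all later nodes, and define
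\begin{equation}\label{weights}
w(v)=\Phi\big(c+a(A_v)\big)-\Phi\big(c+a(A_v\setminus\{v\})\big).
\end{equation}
This is a marginal vector in the sense of Shapley (1971), taken over nodes and not over components.

\begin{Lemma}\label{linearize}
Let $\varphi$ be convex. With the weights \eqref{weights}, we have $E(F_k)=\Phi(c)+w(R(F_k))$ for all $k$, and $(F_k)$ is also a forward chain for $S\mapsto w(R(S))$.
\end{Lemma}

\begin{Definition}
The {\bf forward constant} of a convex loss is
\[
\kappa(\varphi)=\sup_{m\ge0}\frac{\sigma(m)}{\sigma(0)}\in[1,\infty].
\]
\end{Definition}

\begin{Theorem}\label{fthm}
Let $\varphi$ be convex and let $D=\max_i d(t_i,l_0)$. For every forward chain and every $k<n$,
\[
E(F_k)\le\frac{\sigma(D-1)}{\sigma(0)}\,E_k^*\le\kappa(\varphi)E_k^* .
\]
\end{Theorem}

\section{Dimension Reduction Under a General Loss}\label{backward}

We now build the subspaces from the other end.

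\begin{Algorithm}{Backward algorithm.}
Start from $B_n=\PP$. For $k=n,\dots,1$, choose $p_k^b\in B_k$ that minimizes $E(B_k\setminus\{p_k^b\})$, and put $B_{k-1}=B_k\setminus\{p_k^b\}$.
\end{Algorithm}

The tree-line with path $p_k^b$ is the $k$-th backward component, and $(B_k)$ is a \textbf{backward chain}.

\begin{Example}
On the data of Example \ref{toy}, the backward algorithm discards $v$ and then $z$. So $p_1^b,p_2^b,p_3^b$ are $u,z,v$. The component ranked highest by the forward algorithm is ranked lowest by the backward algorithm.
\end{Example}

\begin{Definition}
For $p\in S$, the {\bf private part} of $p$ in $S$ is $Q(p,S)=U(S)\setminus U(S\setminus\{p\})$.
\end{Definition}

Discarding $p$ adds $a(Q(p,S))$ to $r(S)$. Private parts grow as the algorithm proceeds, so a component does not contribute a fixed vector. The next lemma still provides an alternative to each step, in such a way that the alternatives use disjoint portions of what a competing subspace misses.

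\begin{Lemma}\label{charge}
Let $S_k\subset S_{k+1}\subset\dots\subset S_n=\PP$ with $|S_j|=j$, and let $O\subseteq\PP$ have size $k$. There are paths $q_j\in S_j$, for $k<j\le n$, such that the sets $Q(q_j,S_j)$ are pairwise disjoint subsets of $R(O)$.
\end{Lemma}

\begin{Definition}
A pair $(x,y)$ of nonnegative integer vectors of the same finite length is {\bf admissible} if $y\ne0$ and $2\Phi(x)\le\Phi(x+y)$. The {\bf backward constant} of a convex loss is
\[
\beta(\varphi)=\sup\left\{\frac{\Phi(x)}{\Phi(y)}:(x,y)\text{ is admissible}\right\}.
\]
\end{Definition}

Thus $\beta$ measures how cheap a vector $y$ can be if adding it to $x$ doubles the error.

\begin{Theorem}\label{bthm}
Let $\varphi$ be convex. For every backward chain, every $k<n$ and every $O\subseteq\PP$ of size $k$, the pair $(r(B_k),r(O))$ is admissible. In particular,
\[
E(B_k)\le\beta(\varphi)E_k^* .
\]
\end{Theorem}

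\section{The Gap Between PCA and BPCA in Tree Space}\label{gap}

Theorems \ref{fthm} and \ref{bthm} limit how much either method can lose to the other. The next two propositions show that these limits are approached. Their data sets consist of binary trees, the starting tree is $Int(\TT)$, and the conclusions hold however ties are broken. The first does not assume convexity.

\begin{Proposition}\label{flow}
Let $\varphi$ be a loss, let $m\ge1$, and let $\rho$ be a rational number with
\[
1<\rho<\max\{\sigma(m)/\sigma(0),\ \sigma(0)/\sigma(m)\}.
\]
There is a data set with $n=3$ and $\max_id(t_i,l_0)=m+2$ such that $E(F_2)=\rho E(B_2)$. Moreover, $F_1$ and $B_2$ are the unique optimal sets of their sizes, and $F_1\not\subseteq B_2$.
\end{Proposition}

\begin{Proposition}\label{blow}
Let $\varphi$ be convex and let $1<\rho<\beta(\varphi)$. There are a data set and a dimension $k<n$ such that $E(B_k)>\rho E(F_k)$.
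\end{Proposition}

Together these results give the main theorem.

\begin{Theorem}\label{main}
Let $\varphi$ be a convex loss. For every data set, every starting tree, all forward and backward chains, and every $0\le k<n$,
\[
E_k^*\le E(F_k)\le\kappa(\varphi)E_k^*,\qquad E_k^*\le E(B_k)\le\beta(\varphi)E_k^* .
\]
Taking suprema over all these choices,
\[
\sup\frac{E(F_k)}{E(B_k)}=\sup\frac{E(F_k)}{E_k^*}=\kappa(\varphi),\qquad
\sup\frac{E(B_k)}{E(F_k)}=\sup\frac{E(B_k)}{E_k^*}=\beta(\varphi).
\]
The suprema are unchanged if the data trees are binary, $l_0=Int(\TT)$, and any tie-breaking rules are prescribed.
\end{Theorem}

To compare the components themselves, ties must be broken consistently. As in Alfaro et al.\ (2012), fix a total order on $\PP$. Among tied paths, the forward algorithm adds the largest and the backward algorithm discards the smallest.

\begin{Theorem}\label{rigid}
For any loss $\varphi$, convex or not, the following are equivalent.
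\begin{enumerate}
\item[(a)] $\varphi$ is linear.
\item[(b)] For every data set and starting tree, consistent tie-breaking gives $p_k^f=p_k^b$ for all $k$.
\item[(c)] For every data set and starting tree, there are sets $S_0\subset\dots\subset S_n$ with $|S_k|=k$ and $E(S_k)=E_k^*$.
\end{enumerate}
\end{Theorem}

The implication from (a) to (b) is the path independence theorem of Alfaro et al.\ (2012), and the implication from (a) to (c) is contained in the work of Steel and of Pardi and Goldman. The converses show that for a nonlinear loss no method of building nested subspaces is always optimal.

The Euclidean equivalence is usually explained by orthogonality. A natural substitute in tree space is to ask that the components share no nodes outside $l_0$. For power losses this does not restore path independence. It does make the forward gap finite in each dimension, and the gap can again be found exactly.

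\begin{Theorem}\label{disjoint}
Let $\varphi(m)=m^\alpha$ with $\alpha>1$, and let $k\ge1$. Let $L_k$ be the unique solution $L\ge1$ of
\[
kL^\alpha=(k-1)(L+1)^\alpha+1 .
\]
Over all data sets and starting trees for which $n>k$ and the sets $p\setminus l_0$, $p\in\PP$, are pairwise disjoint,
\[
\sup\frac{E(F_k)}{E(B_k)}=\sup\frac{E(F_k)}{E_k^*}=\frac{L_k^\alpha}{k}.
\]
\end{Theorem}

\section{Numerical Values of the Constants}\label{values}

The forward constant is finite exactly when the loss grows linearly. The condition for the backward constant is much weaker.

\begin{Proposition}\label{constants}
Let $\varphi$ be a convex loss.
\begin{enumerate}
\item[(i)] $1\le\beta(\varphi)\le\kappa(\varphi)$, and $\beta(\varphi)=1$ if and only if $\varphi$ is linear.
\item[(ii)] $\beta(\varphi)$ is finite if and only if $\sup_{m\ge1}\varphi(2m)/\varphi(m)$ is finite.
\item[(iii)] If $\alpha\ge1$ and $\varphi(m)/m^\alpha$ is nonincreasing for $m\ge1$, then $\beta(\varphi)\le(2^{1/\alpha}-1)^{-\alpha}$. Equality holds for $\varphi(m)=m^\alpha$.
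\end{enumerate}
\end{Proposition}

The table lists the resulting values. The Huber loss with integer threshold $\delta\ge1$ equals $m^2$ for $m\le\delta$ and $2\delta m-\delta^2$ for $m\ge\delta$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Loss & Forward, $\kappa$ & Backward, $\beta$\\ \hline
$m$ & $1$ & $1$\\
$m^2$ & $\infty$ & $3+2\sqrt2$\\
$m^\alpha$, $\alpha>1$ & $\infty$ & $(2^{1/\alpha}-1)^{-\alpha}$\\
Huber & $2\delta$ & at most $3+2\sqrt2$\\
$2^m-1$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\end{center}

\subsection{Least Squares}
In every dimension, the root mean square distance from the data to the backward subspace is at most $1+\sqrt2$ times the smallest possible. For data within distance $D\ge3$ of the starting tree, Theorem \ref{fthm} and Proposition \ref{flow} place the worst value of $E(F_k)/E_k^*$ between $2D-3$ and $2D-1$. For disjoint components, Theorem \ref{disjoint} gives the exact value $(k-1+\sqrt{k^2-k+1})^2/k$, which is asymptotic to $4k$.

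Such guarantees are useful because computing $E_k^*$ is NP-hard for this loss. Given a graph, take a star with one leaf for each vertex, and let $l_0$ be its root. Take a two-leaf data tree for each edge, and add one-leaf data trees until every leaf lies in the same number $\Delta\ge1$ of data trees. Discarding $s$ leaves that span $e$ edges gives error $\Delta s+2e$. So $E^*_{n-s}=\Delta s$ exactly when the graph has an independent set of size $s$.

\subsection{Powers Near One}
As $\alpha$ decreases to $1$, the backward constant tends to $1$ while the forward constant stays infinite. For $0<\alpha<1$ the loss is not convex, and neither method is within a constant factor of the optimum. For the forward method this follows from Proposition \ref{flow}, since $\sigma(m)\to0$. For the backward method, take a star with $2s$ leaves and let $l_0$ be its root. The data are $s$ distinct one-leaf trees and two copies of the tree containing the other $s$ leaves. Then $E(B_s)=s$, while $E_s^*\le2s^\alpha$.

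\section{Appendix}

All vectors below have nonnegative integer entries and are compared entrywise. We write $|z|=\sum_iz_i$. The \emph{gain} of adding a path is the resulting decrease in $E$, and the \emph{cost} of discarding a path is the resulting increase. If $\varphi$ is convex, then
\begin{equation}\label{cvx}
\sigma(0)|z|\le\Phi(x+z)-\Phi(x)\le\Phi(x'+z)-\Phi(x')\qquad\text{for }x\le x'.
\end{equation}
For $z=\sum_jz^j$, telescoping and \eqref{cvx} give
\begin{equation}\label{sum}
\begin{split}
\sum_j\big[\Phi(x+z^j)-\Phi(x)\big]&\le\Phi(x+z)-\Phi(x)\\
&\le\sum_j\big[\Phi(x+z)-\Phi(x+z-z^j)\big].
\end{split}
\end{equation}

\pf{Lemma \ref{additive}}
We give the usual exchange argument. Fix $k$. We show by induction on $j\le k$ that some minimizer $O$ of size $k$ contains $F_j$. The case $j=0$ is trivial. Suppose that $F_{j-1}\subseteq O$ and $p=p_j^f\notin O$. Put $W=U(F_{j-1})$, and choose $q\in O\setminus F_{j-1}$ with $|p\cap q|$ as large as possible.

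The intersections of $p$ with other paths are initial segments of $p$, so $p\cap U(O)\subseteq W\cup q$. Replacing $q$ by $p$ in $O$ therefore newly covers all of $p\setminus(W\cup q)$. It uncovers only nodes of $q\setminus(W\cup p)$. The choice of $p$ gives $w(p\setminus W)\ge w(q\setminus W)$. Subtracting $w((p\cap q)\setminus W)$ from both sides shows that the weight newly covered is at least the weight uncovered. So the new set is a minimizer containing $F_j$. \qed

\pf{Lemma \ref{linearize}}
Put $g(A)=\Phi(c+a(A))$ for $A\subseteq V$. Each $R(F_k)$ is a final segment of the list of nodes. So the sum $w(R(F_k))$ telescopes to $E(F_k)-\Phi(c)$.

Fix $k\ge1$ and $q\in\PP\setminus F_{k-1}$, and put $R=R(F_{k-1})$. Let $v_1,\dots,v_s$ be the nodes of $q\cap R$, ordered away from the root. Put $R_j=R\setminus\{v_1,\dots,v_j\}$, with $R_0=R$. Every node is listed after its ancestors in $V$, so $v_j\in A_{v_j}\subseteq R_{j-1}$. By \eqref{cvx},
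\[
w(v_j)\le g(R_{j-1})-g(R_j).
\]
Summing over $j$ and using the choice of $p_k^f$, we get
\[
w(q\cap R)\le E(F_{k-1})-E(F_{k-1}\cup\{q\})\le E(F_{k-1})-E(F_k)=w(p_k^f\cap R).
\]
Hence $p_k^f$ is a valid forward choice for $S\mapsto w(R(S))$. \qed

\pf{Theorem \ref{fthm}}
Put $K=\sigma(D-1)/\sigma(0)\ge1$, and let $O$ be an optimal set of size $k$. Since $c_i+a_i(V)=d(t_i,l_0)\le D$, the weights \eqref{weights} satisfy $w(v)\le\sigma(D-1)|a(\{v\})|$. Lemmas \ref{linearize} and \ref{additive}, followed by \eqref{cvx}, give
\begin{align*}
E(F_k)-\Phi(c)=w(R(F_k))\le w(R(O))&\le\sigma(D-1)\,|a(R(O))|\\
&\le K\big(E(O)-\Phi(c)\big).
\end{align*}
As $K\ge1$, it follows that $E(F_k)\le KE(O)$. \qed

\pf{Lemma \ref{charge}}
First, a path $q\in\PP$ meets at most one of the private parts in a given set $S$. Suppose that $q$ contains $v\in Q(p,S)$ and $v'\in Q(p',S)$, where $p\ne p'$. We may assume that $v$ equals $v'$ or is an ancestor of it. Then $v\in p'$, which contradicts $v\in Q(p,S)$.

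Now choose $q_{k+1},q_{k+2},\dots,q_n$ in this order. When $q_j$ is to be chosen, the family $O\cup\{q_{k+1},\dots,q_{j-1}\}$ has at most $j-1$ paths. They meet at most $j-1$ of the $j$ private parts in $S_j$. Choose $q_j\in S_j$ whose private part meets none of them. This private part avoids $l_0$ and all paths of $O$, so it lies in $R(O)$. It also avoids each earlier set $Q(q_i,S_i)$, because that set is contained in $q_i$. \qed

\pf{Theorem \ref{bthm}}
Put $x=r(B_k)$ and $y=r(O)$. Since $k<n$, we have $y\ne0$. Apply Lemma \ref{charge} to the backward chain, and put $z^j=a(Q(q_j,B_j))$. By \eqref{res},
\[
c+\sum_{j>k}z^j\le y .
\]
For $j>k$ the algorithm could have discarded $q_j$ from $B_j$, and $r(B_j)\le x$. Hence
\[
E(B_{j-1})-E(B_j)\le\Phi(r(B_j)+z^j)-\Phi(r(B_j))\le\Phi(x+z^j)-\Phi(x).
\]
Also $E(B_n)=\Phi(c)\le\Phi(x+c)-\Phi(x)$ by \eqref{cvx}. Adding these inequalities and using the first inequality of \eqref{sum},
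\[
\Phi(x)=E(B_k)\le\Phi\Big(x+c+\sum_{j>k}z^j\Big)-\Phi(x)\le\Phi(x+y)-\Phi(x).
\]
So $(x,y)$ is admissible. Taking $O$ optimal gives the bound. \qed

\medskip
In the next two constructions, $l_0=Int(\TT)$ is the root, and only the root can have more than two children. To make the data binary, replace the root by a binary tree having one leaf for each child of the root, and attach each child to its leaf. Include this binary tree in every data tree and take it as $l_0$. It is the new intersection tree, and none of the vectors $r(S)$ changes.

\pf{Proposition \ref{flow}}
Use the support tree of Example \ref{toy}, now with $m$ nodes in $Z$. Choose positive integers $N_1,N_2$ with $N_1/N_2=\rho$ if $\sigma(m)>\sigma(0)$, and $N_2/N_1=\rho$ if $\sigma(m)<\sigma(0)$. The data are
\begin{itemize}
\item $N_1$ copies of $l_0\cup\{b,u\}$ and $N_2$ copies of $l_0\cup\{b,v\}\cup Z$;
\item $N_1$ copies of $l_0\cup Z$ and $H$ copies of $l_0\cup\{b\}$.
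\end{itemize}
The errors $E(\{u\})$ and $E(\{v\})$ do not depend on $H$, while $E(\{z\})\ge H\varphi(1)$. Choose $H\ge1$ so that $E(\{z\})$ exceeds both. Directly from \eqref{res},
\begin{gather*}
E(\{u\})-E(\{v\})=N_2\sigma(m)-N_1\sigma(0),\\
E(\{u,z\})=N_2\varphi(1),\quad E(\{v,z\})=N_1\varphi(1),\quad E(\{u,v\})=(N_1+N_2)\varphi(m).
\end{gather*}
If $\sigma(m)>\sigma(0)$, the difference in the first line is positive and $N_1>N_2$. So $F_1=\{v\}$, $F_2=\{v,z\}$ and $B_2=\{u,z\}$. If $\sigma(m)<\sigma(0)$, the difference is negative and $N_1<N_2$. So $F_1=\{u\}$, $F_2=\{u,z\}$ and $B_2=\{v,z\}$. All comparisons are strict, and the assertions follow in both cases. \qed

\pf{Proposition \ref{blow}}
Take an admissible pair whose ratio exceeds $\rho$. Concatenate many copies of it, and append one coordinate equal to $0$ in the first vector and $1$ in the second. This gives vectors $x,y$, of length $s$ say, with
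\begin{equation}\label{strict}
0<\rho\,\Phi(y)<\Phi(x)<\Phi(x+y)-\Phi(x).
\end{equation}

\emph{The support tree.} Fix an integer $h\ge2$ and an integer $M$ with $M\varphi(1)>\Phi(x)$. Let $\Omega=\{1,\dots,M\}^h$. For $0\le j\le h$, a \emph{cell of level $j$} is the set of words in $\Omega$ with a given prefix of length $h-j$. The cells of level $j$ partition $\Omega$ into sets of size $M^j$.

An \emph{$x$-arm} is a chain of $\max_ix_i$ nodes, and a \emph{$y$-arm} is a chain of $\max_iy_i$ nodes. For each cell of level $0$, attach an $x$-arm to the root. For each cell of level $j\ge1$, attach to the root a new node, the \emph{stem} of the cell, and attach an $x$-arm and a $y$-arm to this stem. Paths in $\PP$ correspond to arms, and we call them $x$-paths and $y$-paths. Let $k$ be the number of stems.

\emph{The data.} For $\omega\in\Omega$, $0\le j\le h$ and $1\le i\le s$, take a data tree consisting of the root and the following nodes:
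\begin{itemize}
\item from the level $j$ cell containing $\omega$, the stem (if $j\ge1$) and the first $x_i$ nodes of the $x$-arm;
\item if $j<h$, from the level $j+1$ cell containing $\omega$, the stem and the first $y_i$ nodes of the $y$-arm.
\end{itemize}
The $s$ trees with given $\omega$ and $j$ form the \emph{group} $(\omega,j)$. The \emph{residual} of a group is the vector counting the uncovered nodes of its trees. Let $\Gamma$ be the total error of all groups when $S=\emptyset$, and note that $\Gamma\ge M^h\Phi(x)$. Choose an integer $H$ with $H\varphi(1)>\Gamma$. For each stem of level $j$, add $(h+1-j)H$ \emph{extra} data trees, each consisting of the root and that stem.

\emph{The backward chain.} We claim that the algorithm first discards all $x$-paths, in increasing order of level. Suppose that the paths discarded so far are all $x$-paths of levels below $j$ and a proper subset of those of level $j$. There are four kinds of candidate.
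\begin{itemize}
\item Discarding an $x$-path of level $j$ changes the residuals of $M^j$ groups $(\omega,j)$ from $0$ to $x$. The cost is $M^j\Phi(x)$.
\item Discarding a $y$-path of level $j$ whose cell still has its $x$-path changes the residuals of $M^j$ groups $(\omega,j-1)$ from $x$ to $x+y$. By \eqref{strict}, the cost exceeds $M^j\Phi(x)$.
\item Discarding a path of level above $j$ affects at least $M^{j+1}$ data trees. By \eqref{cvx}, the cost is at least $M^{j+1}\varphi(1)>M^j\Phi(x)$.
\item Discarding a $y$-path whose cell has lost its $x$-path uncovers a stem. The cost is at least $H\varphi(1)>\Gamma\ge M^j\Phi(x)$.
\end{itemize}
The first kind is strictly cheapest, which proves the claim. Thus $B_k$ is the set of $y$-paths. Every group has residual $x$ and every extra tree is covered, so
\begin{equation}\label{EB}
E(B_k)=M^h(h+1)\Phi(x).
\end{equation}

\emph{The forward chain.} We claim that the algorithm first adds the $x$-paths of levels $1,\dots,h$, in increasing order of level. Suppose that the paths added so far are all $x$-paths of levels $1,\dots,j-1$ and a proper subset of those of level $j\ge1$. A path through an uncovered stem of level $j$ gains at least $(h+1-j)H\varphi(1)$. Any other path gains at most $(h-j)H\varphi(1)+\Gamma$, which is less. So the next path passes through an uncovered stem of level $j$.

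Both paths through this stem cover it. It therefore suffices to compare the gains of the two arms once the stem is covered. Fix $\omega$ in the cell of the stem. The $y$-arm acts on the group $(\omega,j-1)$, whose residual is $x+y$ if $j=1$ and $y$ if $j\ge2$. The $x$-arm acts on the group $(\omega,j)$, whose residual is $x+y+\mathbf 1$ if $j<h$ and $x$ if $j=h$. Here $\mathbf 1$ is the vector of ones.

If $j=1$, then $j<h$, and by \eqref{cvx} the $x$-arm gains at least $\Phi(x+y)-\Phi(y)$ for this $\omega$. The $y$-arm gains $\Phi(x+y)-\Phi(x)$. If $j\ge2$, the $x$-arm gains at least $\Phi(x)$ and the $y$-arm gains $\Phi(y)$. Since $\Phi(x)>\Phi(y)$, the $x$-path is strictly better in both cases. This proves the claim.

After $k$ steps, the group $(\omega,j)$ has residual $x+y$ for $j=0$, residual $y$ for $0<j<h$, and residual $0$ for $j=h$. The extra trees are covered. Together with \eqref{EB}, this gives
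\[
\frac{E(B_k)}{E(F_k)}=\frac{(h+1)\Phi(x)}{\Phi(x+y)+(h-1)\Phi(y)} .
\]
By \eqref{strict}, the ratio exceeds $\rho$ when $h$ is large. \qed

\pf{Theorem \ref{main}}
The inequalities follow from the definition of $E_k^*$ and Theorems \ref{fthm} and \ref{bthm}. They imply
\[
\frac{E(F_k)}{E(B_k)}\le\frac{E(F_k)}{E_k^*}\le\kappa(\varphi),\qquad
\frac{E(B_k)}{E(F_k)}\le\frac{E(B_k)}{E_k^*}\le\beta(\varphi).
\]
If a constant exceeds $1$, Proposition \ref{flow} or \ref{blow} shows that the corresponding leftmost ratio approaches it. This includes the case of an infinite constant. If a constant equals $1$, it is attained at $k=0$. \qed

\pf{Theorem \ref{rigid}}
Suppose that $\varphi$ is linear. Then $E(S)=\Phi(c)+w(R(S))$ for all $S$, where $w(v)=\varphi(1)|a(\{v\})|$. Lemma \ref{additive} gives (c).

For (b), add $\varepsilon j$ to the weight of the leaf of the $j$-th smallest path, and let $E'$ be the resulting error. For small $\varepsilon>0$, all strict comparisons between values of $E$ are preserved, and ties within a step are resolved by the prescribed rules. So the tie-broken chains for $E$ are the unique forward chain and the unique backward chain for $E'$. By Lemma \ref{additive}, each $F_k$ minimizes $E'$ in its dimension. Hence $(F_k)$ is also a backward chain for $E'$, and $F_k=B_k$ for all $k$.

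If $\varphi$ is not linear, then $\sigma(m)\ne\sigma(0)$ for some $m\ge1$. The data set of Proposition \ref{flow} violates both (b) and (c). \qed

\pf{Theorem \ref{disjoint}}
The function
\[
\theta(L)=\frac{L^\alpha-1}{(L+1)^\alpha-L^\alpha}=\frac{1-L^{-\alpha}}{(1+1/L)^\alpha-1}
\]
increases strictly from $0$ to $\infty$ on $[1,\infty)$. The equation for $L_k$ is $\theta(L_k)=k-1$. So $L_k$ is well defined and increasing in $k$, with $L_1=1$. The function $\eta(t)=(t+1)^\alpha-t^\alpha$ is increasing, and the same equation gives
\[
\gamma_k:=L_k^\alpha/k=\eta(L_k)/\eta(1/L_k).
\]
Therefore $1=\gamma_1\le\gamma_2\le\cdots$.

\emph{Upper bound.} Write $a(p)$ for $a(p\setminus l_0)$. Let $O$ be optimal of size $k$, and put $m=|O\setminus F_k|$. We may assume $m\ge1$. For $0\le j\le k$ define
\[
b^j=c+\sum_{p\notin O\cup F_j}a(p),\qquad x^j=\sum_{p\in O\setminus F_j}a(p),\qquad G_j=\Phi(b^j+x^j)-\Phi(b^j).
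\]
By disjointness, $r(F_j)=b^j+x^j$ and $r(O)=b^0$. Let $\Delta_j$ be the gain at step $j$.

By \eqref{cvx}, the gain of a fixed path does not increase with time. So at $F_k$ each path of $O\setminus F_k$ has gain at most $\Delta_j$, for every $1\le j\le k$. The second inequality of \eqref{sum} gives $G_k\le m\Delta_j$. If $p_j^f\in O$, then $G_{j-1}-G_j=\Delta_j\ge G_k/m$. If $p_j^f\notin O$, then $G_{j-1}\ge G_j$ by \eqref{cvx}. Downward induction on $j$ now yields
\begin{equation}\label{Gj}
G_j\ge|O\setminus F_j|\,G_k/m .
\end{equation}

Consider one of the $m$ steps $j\le k$ with $p_j^f\notin O$. Put $y=a(p_j^f)$, $x=x^j$ and $s=|O\setminus F_j|$, so that $1\le s\le k$. Let $g(z)=\Phi(b^j+z)-\Phi(b^j)$. Each of the $s$ paths of $O\setminus F_j$ was available at step $j$. So \eqref{sum} gives
\[
g(x+y)-g(y)\le s\Delta_j=s\big(g(x+y)-g(x)\big),
\]
that is, $s\,g(x)\le(s-1)g(x+y)+g(y)$.

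For $b\ge0$ let $\psi_b(t)=((b+t)^\alpha-b^\alpha)^{1/\alpha}$. The ratio $\psi_b(t)/t=\eta(b/t)^{1/\alpha}$ is nonincreasing, so $\psi_b$ is subadditive. By Minkowski's inequality, $g^{1/\alpha}$ is subadditive too. Hence $\lambda=(g(x)/g(y))^{1/\alpha}$ satisfies
\[
s\lambda^\alpha\le(s-1)(\lambda+1)^\alpha+1 .
\]
Either $\lambda<1$ or $\theta(\lambda)\le s-1$, and in both cases $\lambda\le L_s$. Since $G_j=g(x)$, inequality \eqref{Gj} gives
\[
G_k/m\le g(x)/s\le\gamma_s\,g(y)\le\gamma_k\big(\Phi(b^{j-1})-\Phi(b^j)\big).
\]
The vector $b^j$ changes only at these $m$ steps. Summing over them, $G_k\le\gamma_k(\Phi(b^0)-\Phi(b^k))$. Therefore $E(F_k)=G_k+\Phi(b^k)\le\gamma_kE(O)$.

\emph{Sharpness.} For $k=1$, any data set with $n=2$ gives ratio $1$. Let $k\ge2$, and take positive integers $A,C$ with $1\le A/C<L_k$. Let $l_0$ be the root. Attach to it a common chain of $C$ nodes and $k$ further chains of $A$ nodes each. For $1\le i\le k$, let $t_i$ consist of the root, the common chain and the $i$-th further chain.

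At the first step, the common chain gains $k((A+C)^\alpha-A^\alpha)$, and each other chain gains $(A+C)^\alpha-C^\alpha$. The first quantity is larger because $\theta(A/C)<k-1$. So $F_k$ omits one of the further chains, and $E(F_k)=A^\alpha$. Since $n=k+1$, we have $E(B_k)=E_k^*\le kC^\alpha$. Letting $A/C$ tend to $L_k$ completes the proof. \qed

\pf{Proposition \ref{constants}}
Fix $m\ge1$. Let $x$ have $s$ entries equal to $m$, followed by
\[
\big\lfloor s(\varphi(2m)-2\varphi(m))/\varphi(1)\big\rfloor
\]
entries equal to $1$. Let $y$ have $s$ entries equal to $m$, followed by zeros. This pair is admissible, and letting $s\to\infty$ gives
\begin{equation}\label{doubling}
\beta(\varphi)\ge\frac{\varphi(2m)}{\varphi(m)}-1\ge1 .
\end{equation}

(i) Every admissible pair satisfies
\[
\Phi(x)\le\Phi(x+y)-\Phi(x)\le\kappa\,\sigma(0)|y|\le\kappa\,\Phi(y).
\]
So $\beta\le\kappa$, and $\beta=1$ for a linear loss. Conversely, if $\beta=1$, then \eqref{doubling} gives $\varphi(2^j)=2^j\sigma(0)$ for all $j$. As $\sigma$ is nondecreasing, it must be constant.

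(ii) Necessity follows from \eqref{doubling}. Suppose that $\varphi(2m)\le C\varphi(m)$ for all $m$, where $C\ge2$. Choose $j$ with $2^j\ge2C+1$, and let $u,v\ge0$ be integers. If $2Cv<u$, convexity gives
\[
\varphi(u+v)\le\varphi(u)+\frac vu\,\varphi(2u)\le\tfrac32\varphi(u).
\]
Otherwise $u+v\le2^jv$, so $\varphi(u+v)\le C^j\varphi(v)$. An admissible pair thus satisfies $2\Phi(x)\le\frac32\Phi(x)+C^j\Phi(y)$. Hence $\beta\le2C^j$.

(iii) The ratio $\varphi(m)^{1/\alpha}/m$ is nonincreasing, so $\varphi^{1/\alpha}$ is subadditive. By Minkowski's inequality, an admissible pair satisfies
\[
2^{1/\alpha}\Phi(x)^{1/\alpha}\le\Phi(x+y)^{1/\alpha}\le\Phi(x)^{1/\alpha}+\Phi(y)^{1/\alpha}.
\]
This gives the upper bound. For $\varphi(m)=m^\alpha$, a pair of positive integers $(x,y)$ is admissible exactly when $x/y\le(2^{1/\alpha}-1)^{-1}$. Rational approximation from below gives equality. \qed

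\end{document}
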